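# Four Nonlinear Variables Suffice for the Worst Case of the Linearly Constrained Bundle Method with Subgradient Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's 1984 descent method treats a large linear program whose objective contains a convex function of $N$ variables, with $N$ small. It has a fixed proximal weight and discards all inactive cuts. We study how its worst-case iteration count depends on $N$, when its stopping tolerance is set to certify accuracy of order $\varepsilon$. For every $N\ge4$ the count is $\Theta(\varepsilon^{-3})$, as in unbounded dimension. Up to logarithmic factors, it is $\varepsilon^{-1}$ for $N=1$ and $\varepsilon^{-2}$ for $N=2$. For $N=3$ we leave a gap: we prove the lower bound $\Omega(\varepsilon^{-5/2})$, allowing the oracle to return different subgradients at a repeated point. With four variables, no constant proximal weight gives a better order than $\varepsilon^{-2}$. With two variables and a convex function given by a linear program, the number of iterations can be exponential in the number of constraints of that program.

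*AMS subject classification.* Primary: 65K05. Secondary: 90C25, 90C60.

*Key words:* nonsmooth optimization, bundle methods, subgradient selection, linear constraints, worst-case complexity.

## 1. Introduction

We are concerned with the cost of solving the problem

$$\text{minimize }\ \langle c,y\rangle+f(x)\quad\text{subject to}\quad Ay+Bx\le b,\quad (y,x)\in R^M\times R^N. \tag{1.1}$$

The feasible set is nonempty and bounded, and $f:R^N\to R$ is convex. An oracle supplies a value and one subgradient of $f$ per call. Let $X$ be the projection of the feasible set on $R^N$. We call the problem *normalized* if $f$ is 1-Lipschitz and $\operatorname{diam}X\le1$.

Kiwiel [K1] proposed a proximal bundle method for the case $N\ll M$, which is typical of two-stage stochastic programs. The method keeps the linear constraints in its subproblems, and it retains only those cuts of $f$ that have positive multipliers. This rule, called *subgradient selection*, limits the storage to $N+2$ cuts. He proved global convergence. We ask whether a small $N$ also limits the number of iterations.

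On a normalized problem, stopping with tolerance $\varepsilon_s=\varepsilon^2$ guarantees an objective error of at most $\varepsilon+\varepsilon^2$ [K1, (2.8)]. Let $K_N(\varepsilon)$ be the largest number of iterations made with this tolerance. The maximum is over all normalized problems with $N$ nonlinear variables, all starting points, and all valid answers of the oracle. Neither $M$ nor the number of constraints is restricted.

**Theorem 1.1.** *Fix the descent parameter $m\in(0,1)$. As $\varepsilon\downarrow0$, the following bounds on $K_N(\varepsilon)$ hold, with constants depending only on $m$.*

| | lower bound | upper bound |
|---|---|---|
| $N=1$ | $\Omega(\varepsilon^{-1})$ | $O(\varepsilon^{-1}\log(1/\varepsilon))$ |
| $N=2$ | $\Omega(\varepsilon^{-2})$ | $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ |
| $N=3$ | $\Omega(\varepsilon^{-5/2})$ | $O(\varepsilon^{-3})$ |
| $N\ge4$ | $\Omega(\varepsilon^{-3})$ | $O(\varepsilon^{-3})$ |

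*For $N\ge3$, the lower bounds also apply to the time needed to generate any trial point with objective error at most $\varepsilon$. For $N\ne3$, they are attained with $M=0$ and a polyhedral $f$ that is differentiable at all the trial points counted.*

The example for $N=3$ has $M=1$, and its oracle may answer differently when a point is repeated.

The dimension-free bound $O(\varepsilon^{-3})$ is due to Kiwiel [K2], and we include a short proof for completeness. Refinements are given in [DR1] and [DG1]. These estimates do not involve $N$, and they are the same for subgradient selection as for a model with one aggregate cut. Better rates are known under additional structure, with constants depending on a polytope [ZGU1], [FS1] or on a number of smooth pieces [LZ1].

Oracle complexity cannot explain our lower bounds. For $M=0$, other methods need only $O(N\log(1/\varepsilon))$ calls, and the subgradient method needs $O(\varepsilon^{-2})$ [NY1]. The classical slow examples also concern different situations. Nemirovski's example [HL1, Ch. XV] is for the cutting plane method without a proximal term, and the exponential example for Wolfe's method [DHR1] has growing dimension. Our examples are closer in spirit to cycling in the simplex method [B1]. The trial points circulate around a small triangle, and each cut is discarded just before it would become useful.

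We recall the method in Section 2 and prove the upper bounds in Section 3. Section 4 contains the lower bounds, with consequences for other proximal weights and for functions given by linear programs. Section 5 concludes.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $m$. We put

$$P(x)=\min\{\langle c,y\rangle: Ay+Bx\le b\},\qquad F=f+P,$$

with $P=+\infty$ outside $X$. Thus (1.1) amounts to minimizing $F$. Every polyhedral convex function on a polytope arises as such a $P$, with $M=1$.

## 2. The Method

The proximal term in [K1] involves only $x$, so $y$ can be eliminated. We take the initial $y$ to be optimal for the initial $x$. The method then reads as follows.

**Algorithm 2.1.**

*Step 0.* Choose $x_0\in X$, $m\in(0,1)$ and $\varepsilon_s\ge0$. Let the bundle consist of the cut $\ell_0$, the linearization of $f$ returned at $x_0$. Put $\bar x_1=x_0$ and $k=1$.

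*Step 1.* Let $\hat f_k$ be the maximum of the cuts in the bundle. Find the point $x_k$ attaining

$$\varphi_k=\min_x\{\hat f_k(x)+P(x)+\tfrac12|x-\bar x_k|^2\}, \tag{2.1}$$

and multipliers for the cuts, at most $N+1$ of them positive. Put $t_k=\hat f_k(x_k)$ and $v_k=t_k+P(x_k)-F(\bar x_k)$.

*Step 2.* Stop if $v_k\ge-\varepsilon_s$.

*Step 3.* If $F(x_k)\le F(\bar x_k)+mv_k$, put $\bar x_{k+1}=x_k$ (a *serious step*). Otherwise put $\bar x_{k+1}=\bar x_k$ (a *null step*).

*Step 4.* Delete the cuts with zero multipliers, add the linearization $\ell_k$ returned at $x_k$, increase $k$, and return to Step 1.

A *round* is a maximal sequence of iterations with the same center $\bar x_k$. Let $a_k$ be the convex combination of the cuts given by the multipliers. Then $a_k\le\hat f_{k+1}\le f$ and $a_k(x_k)=t_k$. Optimality in (2.1) gives

$$a_k(x)+P(x)\ge t_k+P(x_k)+\langle\bar x_k-x_k,\,x-x_k\rangle\quad\text{for all }x. \tag{2.2}$$

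Define

$$w_k=F(\bar x_k)-\varphi_k,\qquad h_k=f(x_k)-t_k.$$

The next two lemmas collect estimates of a standard kind; compare [K1], [DR1], [LZ1]. In the rest of this section and in Section 3 the problem is normalized.

**Lemma 2.2.** *We have $|x_k-\bar x_k|^2\le2w_k$, $\ w_k\le-v_k\le2w_k$, and*

$$F(x)\ge F(\bar x_k)-w_k-\sqrt{2w_k}\,|x-\bar x_k|\quad\text{for all }x. \tag{2.3}$$

*At a null step, $h_k>(1-m)w_k$. A serious step decreases $F(\bar x_k)$ by at least $mw_k$ and gives $w_{k+1}\le3w_k$. Finally, $h_k\le2$ for all $k$, and $w_k=O(1)$ for $k\ge2$.*

*Proof.* Taking $x=\bar x_k$ in (2.2) gives the first inequality. The second follows from $-v_k=w_k+\frac12|x_k-\bar x_k|^2$, and (2.3) then follows from (2.2). A step is null exactly when $h_k>-(1-m)v_k$. At a serious step, (2.2) yields $w_{k+1}\le h_k+\frac12|x_k-\bar x_k|^2\le3w_k$.

Every cut is within 2 of $f$ on $X$. Hence $h_k\le2$ and $\min F-2\le\varphi_k\le\min F+\frac12$. After the first serious step we therefore have $F(\bar x_k)\le\min F+\frac52$, so $w_k\le5$. If the first step is null, then $w_1<2/(1-m)$, and (2.2) shows that $w_k$ does not increase during a round. ∎

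For a null step put

$$\delta_k=\varphi_{k+1}-\varphi_k,\qquad d_k=x_k-x_{k+1},\qquad e_k=\nabla\ell_k-\nabla a_k.$$

**Lemma 2.3.** *If step $k$ is null, then $\ell_k$ has a positive multiplier at iteration $k+1$, and*

$$|d_k|^2\le2\delta_k,\qquad\langle e_k,d_k\rangle\ge h_k-\delta_k,\qquad\delta_k=\Omega(h_k^2). \tag{2.4}$$

*If step $k+1$ is also null, then*

$$\langle e_k,d_{k+1}\rangle\ge-\delta_k-\delta_{k+1},\qquad\langle e_{k+1},d_k\rangle\le h_k-h_{k+1}. \tag{2.5}$$

*Proof.* For $i,j$ in one round, (2.2) gives

$$a_i(x_j)\ge t_j+\varphi_i-\varphi_j+\tfrac12|x_i-x_j|^2. \tag{2.6}$$

Since $a_k(x_{k+1})\le t_{k+1}$, we obtain $|d_k|^2\le2\delta_k$. The affine function $E_k=\ell_k-a_k$ satisfies $E_k(x_k)=h_k$ and $E_k(x_{k+1})\le\delta_k$. This proves the second inequality in (2.4). The third follows because $|e_k|\le2$ and $h_k\le2$.

By (2.6), $a_{k+1}(x_k)>t_k$, so $a_{k+1}$ must involve $\ell_k$. Consequently $\ell_k(x_{k+1})=t_{k+1}$, and $\ell_k$ is still in the bundle at iteration $k+2$. Thus $E_k(x_{k+1})\ge0$, and if step $k+1$ is null then $E_k(x_{k+2})\le\delta_k+\delta_{k+1}$ by (2.6). Also $E_{k+1}(x_k)\le f(x_k)-t_k=h_k$. These relations give (2.5). ∎

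## 3. Convergence

Let $\omega$ range over the integer powers of 2. An iteration has *class* $\omega$ if $\omega<w_k\le2\omega$. With $\varepsilon_s=\varepsilon^2$, every iteration other than the first and last has a class satisfying $\varepsilon^2/4\le\omega=O(1)$. Within a round, the iterations of class $\omega$ are consecutive. The increments $\delta_k$ between them add up to at most $\omega$.

**Lemma 3.1.** *Let $\bar x^1,\bar x^2,\dots$ be the centers of the successive rounds that contain an iteration of class $\omega$. For $i<j$,*

$$j-i\le\frac6m\Big(1+\frac{|\bar x^i-\bar x^j|}{\sqrt\omega}\Big). \tag{3.1}$$

*In particular, there are $O(\omega^{-1/2})$ such rounds.*

*Proof.* By Lemma 2.2, each of these rounds after the first is preceded by a serious step with $w_k>\omega/3$. Hence $F(\bar x^i)-F(\bar x^j)\ge(j-i)m\omega/3$. By (2.3), the same difference is at most $2\omega+2\sqrt\omega\,|\bar x^i-\bar x^j|$. ∎

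A null step of class $\omega$ has $\delta_k=\Omega(\omega^2)$, so a round contains $O(1/\omega)$ such steps. Summing $O(\omega^{-3/2})$ over the classes proves $K_N(\varepsilon)=O(\varepsilon^{-3})$ for every $N$.

We now improve this for $N\le2$. Classes larger than a fixed constant contribute $O(1)$ iterations, so we may suppose that $\omega$ is small.

**Lemma 3.2.** *If $N=1$, a round contains $O(\log(1/\omega))$ null steps of class $\omega$.*

*Proof.* Let $\Psi=P+\frac12|\cdot-\bar x|^2$, and let $x^*$ minimize $f+\Psi$. Transfer an affine function from $f$ and its cuts to $\Psi$, and add a constant to $\Psi$, so that both $f$ and $\Psi$ have minimum value zero at $x^*$. Now $t_k\le-\Psi(x_k)\le0$. All slopes $g_k=\nabla\ell_k$, and all values $f_k=f(x_k)$, have modulus at most 2.

If $g_k=0$, then $\ell_k=0$. This forces $x_{k+1}=x^*$ and $h_{k+1}=0$, which ends the round. So we may disregard zero slopes.

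Suppose that step $i$ is null and $g_i>0$. Any older cut $\ell_j$ of positive slope in the bundle satisfies $\ell_j(x_i)\le t_i<f_i$ and $t_i\le0\le f_j$. Hence $x_i<x_j$ and $g_i\le g_j$, and $\ell_i>\ell_j$ to the left of $x_i$. At a trial point to the left of $x^*$, stationarity requires a positive multiplier on some cut of positive slope. It follows that $\ell_i$ remains in the bundle as long as the subsequent trial points lie to the left of $x^*$.

In particular, if $x_i=x^*$, then all later null steps of the round occur to the left of $x^*$. By symmetry, at most one null step occurs at $x^*$. Split the round at that step.

In either part, let $x_i,x_j$ be successive trial points to the right of $x^*$ that give null steps of class $\omega$. Since $\ell_i$ is present at iteration $j$, we have $x_j<x_i$, $\ g_j\le g_i$, $\ f_j\le f_i$, and

$$g_i(x_i-x_j)\ge f_i-t_j\ge h_j,\qquad g_j(x_i-x_j)\le f_i-f_j.$$

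Thus $g_i\ge h_j>(1-m)\omega$. Either $g_j\le g_i/2$, or $f_i>2f_j-t_j$. In the second case $f_j<f_i/2$ and $f_i>h_j$. Each alternative can occur only $O(\log(1/\omega))$ times. The points to the left of $x^*$ are treated in the same way. ∎

Lemmas 3.1 and 3.2 give the upper bound for $N=1$.

In the plane a round can be long. We show that a long round uses up a definite area in the space of subgradients. The product $h_k|e_k|$ used below is modeled on Radzik's analysis of the discrete Newton method [R1].

**Lemma 3.3.** *Let steps $k$ and $k+1$ be null and of class $\omega$, and let $\delta_k,\delta_{k+1}\le\delta\le\omega^{3/2}$. Put $\theta=1/100$. Then either*

$$h_{k+1}|e_{k+1}|\le\tfrac13h_k|e_k|,$$

*or the parallelogram spanned by $e_k$ and $e_{k+1}$ has area greater than $\theta h_kh_{k+1}/\delta$.*

*Proof.* Drop the index $k$, and use primes for $k+1$. Since $\omega$ is small,

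$$\delta\le\theta\min\{h,h'\},\qquad16\delta^{3/2}<hh'.$$

By (2.4), $|e|\ge h/(2\sqrt\delta)$. Write $e'=\mu e+e^\perp$ with $e^\perp$ orthogonal to $e$. Suppose that the area $|e||e^\perp|$ is at most $\theta hh'/\delta$. Then

$$|\langle e^\perp,d\rangle|,\ |\langle e^\perp,d'\rangle|\le3\theta h',\qquad|e^\perp|/|e|\le4\theta h'/h.$$

From (2.4) we get $\mu\langle e,d'\rangle\ge h'/2$. If $\mu\le0$, the first inequality in (2.5) would give

$$\mu\langle e,d'\rangle\le2\delta|\mu|\le4\delta/|e|\le8\delta^{3/2}/h<h'/2.$$

Hence $\mu>0$. The second inequality in (2.5) now yields $(1-\theta)\mu+(1-3\theta)h'/h\le1$. Therefore

$$(1-\theta)\frac{|e'|}{|e|}+(1-7\theta)\frac{h'}h\le1,$$

and the product of the two ratios is less than $1/3$. ∎

**Lemma 3.4.** *If $N=2$, there are $O(\omega^{-1}\log^2(1/\omega))$ iterations of class $\omega$.*

*Proof.* (i) Fix $\delta\le\omega^{3/2}$. Call a round *$\delta$-exceptional* if it contains a pair of steps satisfying the hypotheses and the second alternative of Lemma 3.3. We claim that there are $O(\delta/\omega^2)$ such rounds.

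Choose one such pair in each of these rounds, and let

$$Q=\operatorname{conv}\{\nabla a_k,\nabla\ell_k,\nabla a_{k+1},\nabla\ell_{k+1}\}.$$

This polygon lies in the unit disc and contains segments with direction vectors $e_k$ and $e_{k+1}$. Its area is therefore $\Omega(h_kh_{k+1}/\delta)$. So is its inradius $r$, because the area is at most $r$ times the perimeter. The four affine minorants defining $Q$ are within $h_{k+1}+\delta\le2h_{k+1}$ of $f$ at $x_{k+1}$.

Let $Q'$ be obtained by shrinking $Q$ by the factor $1/2$ about the center of a largest inscribed disc. For $g\in Q'$, the disc of radius $r/2$ about $g$ lies in $Q$. Hence

$$f(x)\ge f(x_{k+1})+\langle g,x-x_{k+1}\rangle+\tfrac r2|x-x_{k+1}|-2h_{k+1}\quad\text{for all }x.$$

Every minimizer of $f-\langle g,\cdot\rangle$ on $X$ is thus within

$$4h_{k+1}/r=O(\delta/\omega)=O(\sqrt\omega)$$

of $x_{k+1}$. It is then also within $O(\sqrt\omega)$ of the center of the round. By (3.1), a given $g$ belongs to $Q'$ for only $O(1)$ rounds. Each $Q'$ has area $\Omega(\omega^2/\delta)$ and lies in the unit disc. This proves the claim.

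(ii) In each round, consider the null steps of class $\omega$ whose successors also have class $\omega$. Divide them into blocks of equal length $\Theta(\log(1/\omega))$. The leftover iterations number $O(\omega^{-1/2}\log(1/\omega))$ in total.

The *type* of a block is the least power of two $\delta$ that bounds all its increments $\delta_k$. A round has at most $2\omega/\delta$ blocks of type $\delta$. By Lemma 3.1, there are $O(1/\omega)$ blocks altogether whose types exceed $\omega^{3/2}$.

In a block of smaller type, the products $h_k|e_k|$ lie between $\Omega(\omega^2)$ and 4. If the constant in the block length is large enough, the first alternative of Lemma 3.3 cannot hold throughout the block. The round is then $\delta$-exceptional. By (i), the number of blocks of this type is $O(\delta/\omega^2)\cdot2\omega/\delta=O(1/\omega)$. There are $O(\log(1/\omega))$ types, which completes the proof. ∎

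Summation over the classes gives the remaining upper bound of Theorem 1.1.

## 4. Slow Convergence

We construct examples in convenient units and normalize afterwards. Replacing $F(x)$ by $F(Rx)/R^2$ divides the iterates, the diameter and the Lipschitz constant by $R$. It divides $v_k$ and the objective errors by $R^2$, and otherwise leaves the run unchanged.

For $N=1$, the function $f(x)=-2\varepsilon x$ on $[0,1]$, with $x_0=0$, gives $\Omega(1/\varepsilon)$ iterations.

For the other examples let $\rho>0$ be small, and let $\Delta\subset R^2$ be the triangle with vertices

$$V_0=\tfrac\rho3(1,0),\qquad V_1=\tfrac\rho3(0,1),\qquad V_2=\tfrac\rho3(-1,-1).$$

Its diameter is less than $\rho$. Its barycentric coordinates are $\beta_j(z)=\frac13+b_j(z)$, where $b_j$ is linear and $|\nabla b_j|<3/\rho$. Indices of $V$, $\beta$ and $b$ are taken modulo 3, and $\equiv$ denotes congruence modulo 3.

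The cut generated near $V_k$ will be nearly constant on the opposite side of $\Delta$, with a slight tilt toward $V_{k+1}$. The cuts $\ell_{k-1}$ and $\ell_k$ then both take nearly their least values at $V_{k+1}$. Raising $\ell_k$ there by only $O(\rho^2)$ makes $\ell_{k-1}$ inactive. The following lemma uses this to impose a prescribed motion on the remaining variables $\xi$.

**Lemma 4.1.** *Let $\Xi\subset R^d$ be a box, where $d=0$ is allowed. For $0\le k\le K$, let there be given $\xi_k\in\Xi$, affine functions $L_k$ on $R^d$, and numbers $\gamma_k\in[1,10]$. Put $f_k=L_k(\xi_k)+\gamma_k$. Mark some indices, including 0, and let $\bar k$ be the last marked index not exceeding $k$. Assume that, whenever the indices are in range:*

(a) *$\xi_{k+1}=\xi_{\bar k}-\nabla L_k$;*

(b) *$L_k(\xi_{k+1})\ge L_{k-1}(\xi_{k+1})+2\rho^2$;*

(c) *$L_j(\xi_k)+\gamma_j\le f_k$ if $j\equiv k$, and $L_j(\xi_k)\le f_k-1$ otherwise;*

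(d) *the number $f_{k+1}-(1-m)f_{\bar k}-mL_k(\xi_{k+1})$ is at most $-\rho^2$ if $k+1$ is marked, and at least $\rho^2$ otherwise.*

*Then there are a polyhedral $f$, with Lipschitz constant $\max_k|\nabla L_k|+O(1/\rho)$, and points $x_k=(\xi_k,z_k)$ with the following property. For suitable oracle answers, Algorithm 2.1 on $X=\Xi\times\Delta$, with $P=0$ on $X$ and started at $x_0$, generates $x_1,\dots,x_{K-1}$ unless it stops earlier. Its serious steps are the marked ones. Up to errors of at most $\rho^2/10$, we have $f(x_k)=f_k$ and $t_{k+1}=L_k(\xi_{k+1})$.*

*Proof.* Put $\vartheta=\rho^2/1000$ and $\sigma_k=10-\gamma_k$. Define

$$z_k=V_k+\vartheta\sigma_k(V_{k+1}-V_k),\qquad\kappa_k=\langle z_{\bar k}-z_{k+1},\,V_{k+2}-V_{k+1}\rangle,$$

$$\ell_k(\xi,z)=L_k(\xi)+\gamma_k\beta_k(z)+\kappa_k\beta_{k+2}(z)-\tfrac12\vartheta\sigma_k^2, \tag{4.1}$$

and let $f=\max_{k<K}\ell_k$. Note that $|\kappa_k|\le\rho^2$. Direct substitution shows that $\ell_k(x_k)$ is within $50\vartheta$ of $f_k$, and that $\ell_k(x_{k+1})$ is within $50\vartheta$ of $L_k(\xi_{k+1})$.

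For $j\equiv k$ we have $\beta_{j+2}(z_k)=0$, so (c) gives

$$\ell_k(x_k)-\ell_j(x_k)\ge\tfrac12\vartheta(\gamma_j-\gamma_k)^2. \tag{4.2}$$

For $j\not\equiv k$,

$$\ell_j(x_k)\le L_j(\xi_k)+1.1\rho^2<\ell_k(x_k). \tag{4.3}$$

Hence $\ell_k$ is a linearization of $f$ at $x_k$.

The point $z_{k+1}$ lies on the side $\beta_k=0$. Consider the function $\gamma_k\beta_k+\kappa_k\beta_{k+2}+\frac12|z-z_{\bar k}|^2$ at this point. Its derivative along that side is zero. Its derivative in the direction $V_k-V_{k+1}$ is at least $1-\rho^2$. Together with (a), this shows that $x_{k+1}$ solves (2.1) for the single cut $\ell_k$ and the center $x_{\bar k}$.

By (b) and (4.3), $\ell_{k-1}(x_{k+1})<\ell_k(x_{k+1})$. So $x_{k+1}$ also solves (2.1) for the bundle $\{\ell_{k-1},\ell_k\}$, and $\ell_{k-1}$ is deleted. Condition (d) decides the descent test. Induction completes the proof. ∎

**Theorem 4.2.** $K_2(\varepsilon)=\Omega(\varepsilon^{-2})$.

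*Proof.* In Lemma 4.1 take $d=0$ and $K\le1/(2\rho^2)$. Put $L_k=2k\rho^2$ and $\gamma_k=2-L_k$, and mark only the index 0. Then $f_k=2$ and $0\le L_k\le1$, so (a)–(d) hold for small $\rho$. We obtain $K-1$ null steps with $-v_k\ge1/2$.

For later use, note that $f\le\frac43+\rho^2$ at the centroid of $\Delta$. Hence every one of these trial points has error at least $1/2$. The $\gamma_k$ are distinct, so by (4.2) and (4.3) $f$ is differentiable at these points.

Take $K$ as large as allowed. Normalizing with $R=\Theta(1/\rho)$ gives $-v_k=\Omega(\rho^2)$. Now let $\rho$ be a sufficiently large constant multiple of $\varepsilon$. ∎

These null steps gradually raise the model, so they cannot simply be repeated. We next add two variables. One provides steady descent. The other makes a short excursion that returns with the model lowered again.

**Theorem 4.3.** *For $N\ge4$ there are normalized problems with $M=0$ on which $\Omega(\varepsilon^{-3})$ iterations are made and all their trial points have error greater than $\varepsilon$. The function $f$ is polyhedral and is differentiable at these points.*

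*Proof.* It suffices to treat $N=4$. Put $\delta=2\rho^2$. Choose an integer $T$ and a number $C>0$ with

$$T+4\equiv0,\qquad\frac{1-m}{16}\le T\delta\le\frac{1-m}8,\qquad(1-m)C^2=6m+\frac{m(3+m)}4.$$

For an integer $J\ge1/m$, apply Lemma 4.1 with

$$\xi=(u,q),\qquad\Xi=[0,10CJ]\times[0,2],\qquad K=J(T+4).$$

Let $u_0=0$ and $u_{k+1}=u_{\bar k}+C$, and put

$$L_k=-Cu+\Lambda_k(q),\qquad f_k=-Cu_k+\alpha_k.$$

The remaining data have period $T+4$:

| $k$ | marked | $q_k$ | $\Lambda_k(q)$ | $\alpha_k$ | $\gamma_k$ |
|---|---|---|---|---|---|
| $0,\dots,T-1$ | only $k=0$ | $0$ | $-1+k\delta$ | $6$ | $7-k\delta$ |
| $T$ | no | $0$ | $4-2q-4\delta$ | $6$ | $2+4\delta$ |
| $T+1$ | yes | $2$ | $-3\delta$ | $6$ | $6+3\delta$ |
| $T+2$ | yes | $2$ | $q-1-2\delta$ | $6$ | $5+2\delta$ |
| $T+3$ | yes | $1$ | $q-1-\delta$ | $6+m/2$ | $6+m/2+\delta$ |

Condition (a) is read off the table. Condition (b) holds with equality, except at $k=T$, where it holds with room to spare.

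In the five rows, $\Lambda_k+\gamma_k$ is respectively

$$6,\qquad6-2q,\qquad6,\qquad4+q,\qquad5+m/2+q.$$

The first four functions are at most 6 on $[0,2]$. The last is at most $\alpha_k$ whenever $q_k\le1$, and the indices with $q_k=2$ are not congruent to $T+3$. Since also $\Lambda_k\le4$ on $[0,2]$, condition (c) holds.

The number in (d) equals $s_{k+1}-m(3+m)/4$, where

$$s_{k+1}=\alpha_{k+1}-(1-m)\alpha_{\bar k}-m\Lambda_k(q_{k+1})-6m.$$

For the unmarked indices $1,\dots,T$, we have $s_{k+1}\ge m(1-T\delta)\ge m(7+m)/8$. For the marked indices $T+1,\dots,T+4$, its values are, up to $O(\delta)$,

$$0,\qquad0,\qquad m/2,\qquad m(1+m)/2.$$

Since

$$\frac{m(1+m)}2<\frac{m(3+m)}4<\frac{m(7+m)}8,$$

condition (d) holds for small $\rho$.

The cuts (4.1) repeat from period to period, and the $\gamma_k$ within a period are distinct. So $f$ is differentiable at each trial point, by (4.2) and (4.3).

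The center advances by $4C$ in $u$ per period. All trial values are therefore at least $5-4C^2J$, whereas

$$\min F\le f(10CJ,0,z_0)\le6-10C^2J.$$

We have obtained $\Omega(J/\rho^2)$ iterations with errors $\Omega(J)$ and $-v_k\ge C^2$. The diameter is $O(J)$, and the Lipschitz constant is $O(1/\rho)$.

Take $J=\lceil1/\rho\rceil$ and normalize with $R=\Theta(1/\rho)$. The errors become $\Omega(\rho)$, and $-v_k=\Omega(\rho^2)$. Finally let $\rho$ be a large constant multiple of $\varepsilon$. ∎

With three variables there is no coordinate left for the excursion. Instead we vary the size of the triangle and the heights of its vertices slowly along the direction of descent.

**Theorem 4.4.** *For $N=3$ there are normalized problems with $M=1$, and valid sequences of oracle answers, on which $\Omega(\varepsilon^{-5/2})$ iterations are made and all their trial points have error greater than $\varepsilon$.*

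*Proof.* (i) *The data.* Let $n$ be large, and put

$$\rho=n^{-2},\qquad\kappa=2\rho^2,\qquad C=\sqrt{2m/(1-m)},\qquad I=3\lfloor Cn/1000\rfloor.$$

The variables are $x=(u,z)\in X=[0,3In]\times[-1,1]^2$. Divide the interval $[0,In]$ into blocks of length $n$.

Define continuous functions $r(u)$ and $\eta(u)=(\eta_0,\eta_1,\eta_2)$, affine on each block, with the indices of $\eta$ taken modulo 3. For $i=0,-1,-2,\dots$ in succession, use three blocks.

- *Turning:* $r=1$ and $\eta_i=0$. The component $\eta_{i-1}$ falls from 1 to 0, and $\eta_{i+1}$ rises from 0 to 1.
- *Growing:* $\eta$ is constant, and $r$ rises from 1 to $1.05$.
- *Shrinking:* $\eta$ is constant, and $r$ returns to 1.

Keep $r$ and $\eta$ constant on $[In,3In]$, which we regard as one more block. Let $G$ vanish on the first block and be affine on each block, its slope increasing by $3/n$ at each breakpoint. Then $0\le G'\le C/100$. Put

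$$\Phi_j=-Cu+G+r\eta_j.$$

These functions are affine on each block. The jumps of $G'$ make $\Phi_j-\sigma r$ and $G-\sigma r$ convex for $0\le\sigma\le3$.

In this proof write $\beta_j(u,z)=r(u)/3+b_j(z)$, and set

$$P=G+5\max\{0,-\beta_0,-\beta_1,-\beta_2\}\quad\text{on }X.$$

This function is convex and polyhedral.

(ii) *The cuts.* The trial points will be $x_k=(u_k,r(u_k)V_k)$, with $u_0=0$. For $\gamma_k\in[1.5,4]$, the function

$$\Phi_k+\gamma_k(\beta_k-r)+\kappa\beta_{k+2} \tag{4.4}$$

is convex. Let $\ell_k$ be its affine piece on a block containing $u_k$.

At a point $(u,r(u)V_j)$, the function (4.4) equals $\Phi_j(u)$ if $j\equiv k$. Otherwise it is at most $\Phi_k-r\le\Phi_j$. So, however the $\gamma_k$ are chosen, each $\ell_k$ is a linearization at $x_k$ of the maximum $f$ of all the cuts generated. Moreover $f(x_k)=\Phi_k(u_k)$.

Consider (2.1) for the single cut $\ell_k$, with center $(\bar u,\bar z)$. For each fixed $u$, the minimizing $z$ is $r(u)V_{k+1}$. Indeed, the multipliers of $\beta_k$ and $\beta_{k+2}$ there differ from $\gamma_k$ and $\kappa$ by at most $\rho^2$. They are thus positive, with sum less than 5. Minimizing next in $u$ gives

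$$u_{k+1}=\bar u+s+O(1/n),\qquad s=C-2G'(\bar u). \tag{4.5}$$

Here $G'$ denotes the right derivative.

Take $\gamma_0=2$. For $k\ge1$, choose $\gamma_k$ so that this minimizer satisfies

$$\ell_k(x_{k+1})=\ell_{k-1}(x_{k+1})+\kappa. \tag{4.6}$$

We check in (iv) that this is possible. By (4.6), the algorithm generates $x_{k+1}$ and deletes $\ell_{k-1}$. We continue until the center passes $u=In$.

(iii) *The descent test.* Define

$$\lambda_k=\frac{t_k+Cu_k-G(u_k)}{r(u_k)},\qquad H_k=r(u_k)\eta_k(u_k),$$

$$h^*=\frac{(1-m)s^2}m,\qquad D_k=h^*+\lambda_kr(u_k).$$

The number $h^*$ lies in $[1.9,2]$. It is constant while the center stays in a block, and it changes by $O(1/n)$ between blocks. Let $\bar H,\bar D$ be the values of $H_k,D_k$ at the serious step that produced the current center. Initially both are zero.

By (4.6), one iteration changes $\lambda_k$ and $D_k$ by $O(1/n)$. If $u_{k-1},u_k,u_{k+1}$ lie in the interior of one block, then (4.4) and (4.6) give exactly

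$$\lambda_{k+1}-\lambda_k=\eta_{k-1}(u_{k+1})-\eta_{k-1}(u_k)+\kappa\big(1+1/r(u_{k+1})\big). \tag{4.7}$$

By (4.5), the test in Step 3 takes the form

$$H_k\le(1-m)\bar H+mD_k+O(1/n). \tag{4.8}$$

We draw two consequences.

First, among three consecutive trial points of a round, one has $H_k=O(1/n)$. If that step is null, (4.8) gives $D_k\le O(1/n)$. Hence

$$D_k\le O(1/n)\quad\text{from the fourth iteration of any round onward.} \tag{4.9}$$

Second, during a round $\varphi_k$ increases, and $\varphi_k-D_k$ is constant up to $O(1/n)$ by (4.5). So $D_k\ge\bar D-O(1/n)$ throughout the round. At its serious step, (4.8) then gives $H_k-D_k\le(1-m)(\bar H-\bar D)+O(1/n)$. By induction,

$$0\le\bar H\le\bar D+O(1/n). \tag{4.10}$$

(iv) *One period.* Only $O(1)$ rounds occur near each breakpoint. By the preceding estimates, each of them changes $\bar D$ by $O(1/n)$.

Suppose that a turning block with index $i$ is entered with $\bar D\le0.1+O(1/n)$. Let $\zeta\in[0,1]$ be the relative position of the center in the block. By (4.10), the center can be at vertex $i+1$ only if $\zeta\le\bar D+O(1/n)$. It can be at vertex $i-1$ only if $1-\zeta\le\bar D+O(1/n)$.

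By (4.7), an interior round of at most three iterations changes $\bar D$, up to $O(1/n^2)$, by

$$-s/n,\qquad0,\qquad s/n$$

when the center is at vertex $i$, $i+1$, $i-1$ respectively. A longer round ends with $\bar D\le O(1/n)$, by (4.9).

It follows that $\bar D\le0.11$ while $\zeta\le0.8$. For $0.2\le\zeta\le0.8$ the center is therefore at vertex $i$, and $\bar D$ falls to $O(1/n)$. After that, the center remains at vertex $i$ until $1-\zeta=O(1/n)$. Thus the block is left with $\bar D=O(1/n)$.

In the interiors of the growing and shrinking blocks, (4.7) says that each iteration increases $\lambda_k$ by at most $2\kappa$. As $r$ grows and $\lambda_k<0$, relations (4.9) and (4.10) keep $\bar D=O(1/n)$. Hence, up to $O(1/n)$, $\lambda_k$ rises from $-h^*$ to $-h^*/1.05$. **The growing block therefore takes $\Omega(1/\kappa)=\Omega(n^4)$ iterations.**

In the shrinking block, the short rounds together add only $O(n\kappa)$ to $\lambda_k$. By (4.9), a long round ends with $\lambda_k\le-h^*/r+O(1/n)$. So $\lambda_k\le-h^*/1.05+O(1/n)$ throughout. The next turning block is entered with

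$$\bar D\le h^*(1-1/1.05)+O(1/n)\le0.1+O(1/n),$$

as required. The errors do not accumulate over periods, because each turning block resets $\bar D$ through (4.9).

These estimates hold for as long as the construction has been carried out. They give $-O(1/n)\le D_k\le0.12$, and hence $-2.1\le\lambda_k\le-1.6$. The left side of (4.6) minus the right side depends continuously on $\gamma_k$. It equals

$$r(u_k)\big(\eta_k(u_k)-\gamma_k-\lambda_k\big)+O(1/n),$$

which changes sign on $[1.5,4]$. So the construction can always be continued.

(v) *The count.* There are $\Omega(n)$ periods, hence $\Omega(n^5)$ iterations, all with $-v_k=\Omega(1)$. At $(3In,V_j)$, with $j$ chosen so that $\eta_j=0$ there, we have $F\le-Cu+2G$. Thus every trial point has error $\Omega(n^2)$. The diameter and the Lipschitz constant are $O(n^2)$. Normalize with $R=\Theta(n^2)$, and let $n^{-2}$ be a large constant multiple of $\varepsilon$. ∎

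This completes the proof of Theorem 1.1. We next show that tuning the proximal weight does not recover the benefit of low dimension.

**Corollary 4.5.** *Replace the quadratic term in (2.1) by $|x-\bar x_k|^2/(2\tau)$, and let $\varepsilon_s=0$. For every sufficiently small $\varepsilon$ and every $\tau>0$, there is a normalized problem with $N\le4$ and $M=0$ whose first*

$$\Omega\big(\max\{\tau^{-1}\varepsilon^{-3},\ \tau\varepsilon^{-1}\}\big)$$

*trial points have error greater than $\varepsilon$. In particular, this number is $\Omega(\varepsilon^{-2})$ for every $\tau$.*

*Proof.* Take a run with weight one, on a problem whose Lipschitz constant is at most $L$ and whose diameter is at most $R$. It becomes a run with $\tau=L/R$ on the normalized function $f(Rx)/(LR)$. In both cases below, $L=\Theta(1/\rho)$ and $R=L/\tau$.

If $\tau\varepsilon$ is below a small constant, use the construction of Theorem 4.3. Let $\rho$ be a large constant multiple of $\varepsilon$, and take $J=\Theta(R)$. The normalized errors are $\Omega(\rho)$ for $\Omega(\tau^{-1}\varepsilon^{-3})$ iterations.

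Otherwise use the construction of Theorem 4.2, with $\rho^2$ a large constant multiple of $\varepsilon/\tau$. Then $R\ge\rho$, and the normalized errors are $\Omega(\tau\rho^2)$ for $\Omega(\tau/\varepsilon)$ iterations. ∎

In stochastic programming, $f$ is the optimal value of a second linear program. The slow behavior does not require that program to be large.

**Corollary 4.6.** *For every large integer $p$ there is a convex $f$ on $R^2$ with the following properties. It is the optimal value of a linear program with $O(p)$ variables and constraints, whose coefficients have $O(p)$ bits and whose right side is affine in $x$. When $f$ is minimized over a rational triangle from a suitable rational starting point, Algorithm 2.1 with $\varepsilon_s<1/2$ makes more than $2^p$ consecutive null steps, at points with error at least $1/2$.*

*Proof.* Use the construction of Theorem 4.2 with $\rho=2^{-p}$ and $K=3(2^p+1)$. Write $k=3i+j$ with $j\in\{0,1,2\}$. For fixed $j$, the numbers $L_k,\gamma_k,\kappa_k,\sigma_k$ in (4.1) are affine in $i$. Consequently

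$$f(z)=\max_{j=0,1,2}\{U_j(z)+\nu\,\psi_p(W_j(z))\},\qquad\psi_p(s)=\max_{i=0,1,\dots,2^p}(2is-i^2).$$

Here $\nu>0$, the functions $U_j,W_j$ are affine, and all coefficients have $O(p)$ bits.

We fold the interval, in the manner of [BN1]. With $l=2^{p-1}$, the substitution $i=l\pm i'$ gives

$$\psi_p(s)=2ls-l^2+\psi_{p-1}(|s-l|),\qquad\psi_0(s)=\max\{0,2s-1\}.$$

Each $\psi_p$ is nondecreasing. In a minimization problem, the absolute value can therefore be replaced by a new variable $s'\ge\pm(s-l)$. Repeating this $p$ times gives the required linear program. ∎

## 5. Conclusions

Having few nonlinear variables keeps the storage and the subproblems of Kiwiel's method manageable. It improves the worst-case order of the iteration count for one or two variables, and not at all for four or more. Up to logarithmic factors, the method is guaranteed to match the order $\varepsilon^{-2}$ of the subgradient method exactly when $N\le2$.

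The exact exponent for $N=3$ remains open; it lies between $5/2$ and $3$. Our lower bounds use both the linear constraints and the prompt deletion of inactive cuts. They make no claim about unconstrained problems, variants that keep inactive cuts, or proximal weights that change during a run.
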